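\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Ahat}{\hat{A}}
\newcommand{\Dmax}{D_{\rm max}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\ind}{{\mathbb I}}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\title{Time-Memory Lower Bounds at the Rate-Distortion Limit\\
for Oblivious and Read-$k$ Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much time and working memory an encoder needs in order to come
within $\epsilon$ of the rate-distortion function. The source is any
finite-alphabet memoryless source, the distortion measure is finite-valued,
$0<D<\Dmax$, and the blocklength $n$ is at least $1/\epsilon$. The encoder
has random access to the source, $S$ bits of working memory and a write-only
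output. The code and the decoder are arbitrary, and read-only databases,
shared randomness and internal computation are free. Two unconditional
bounds are proved. If the encoder is oblivious, meaning that its schedule
of reads and writes does not depend on the data, and it makes $kn$ reads
in total, then $kS^2=\Omega(1/\epsilon)$ up to logarithmic factors. If it
is fully adaptive and reads each letter at most $k$ times, then
$k^3S^2=\Omega(1/\epsilon)$ up to logarithmic factors. In both classes,
therefore, $\epsilon^{-o(1)}$ reads per letter force
$\epsilon^{-1/2+o(1)}$ bits of memory, in contrast with lossless coding,
where logarithmic memory suffices. The HYB algorithm of Gioran and
Kontoyiannis uses one read per letter and $O(\epsilon^{-1}\log(1/\epsilon))$
bits of working memory, so the optimal exponent lies between $1/2$ and $1$.
Adaptive encoders constrained only in their total number of reads are not
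covered.
\end{abstract}

\noindent
{\small {\bf Keywords --- } Lossy data compression, rate-distortion theory,
redundancy, time-space trade-off, branching program, working memory}

\section{Introduction}

A memoryless source can be compressed losslessly, almost to its entropy, by
a device that is both fast and small. An arithmetic coder \cite{rissanen}
looks at each letter once, and registers of $O(\log n)$ bits are enough to
make its redundancy on $n$ letters polynomially small in $n$. No comparable
lossy encoder is known, and it is natural to ask whether one can exist.

The known constructions all hold a large amount of data at once. The best
block codes of length $\ell$ have redundancy of order $(\log\ell)/\ell$
under regularity conditions \cite{pilc}\cite{zyw}; see \cite{fan} for recent
refinements. Gupta, Verd\'u and Weissman (GVW) \cite{gvw} obtain near-linear
encoding time by applying such a code to short sub-blocks. Gioran and
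Kontoyiannis \cite{gk} proposed that memory be treated as a third resource,
next to time and compression performance, and their HYB algorithm replaces
the GVW codebook by the overlapping windows of a much smaller database.
Polar codes \cite{ku} need no stored codebook at all. In every one of these
schemes, however, the encoder works on a buffer whose size is polynomial in
$1/\epsilon$, where $\epsilon$ is the distance to the rate-distortion limit.

The classical converses do not show that this is necessary. They say that
the {\em blocklength} must be large. But an encoder that can return to its
input has no need to store a block. It might keep a few pointers and
counters, and inspect each letter several times in a well-chosen order.
The question left open by the three-way trade-off of \cite{gk} is whether
some code, of any structure, can be encoded in this way with little time
and little memory simultaneously.

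We show that the answer is negative for two broad classes of encoders.
Write $S$ for the number of bits of working memory. Up to logarithmic
factors and constants, we prove that,
$$\epsilon\;\geq\;\frac{1}{kS^2}
\qquad\mbox{and}\qquad
\epsilon\;\geq\;\frac{1}{k^3S^2},$$
the first for oblivious encoders making $kn$ reads in total, and the second
for adaptive encoders that read each letter at most $k$ times. The bounds
hold for every finite-alphabet memoryless source and finite distortion
measure, at every $D\in(0,\Dmax)$, whenever $\epsilon\geq1/n$. The output
is write-only. Nothing is assumed about the code or its decoder, and no
complexity-theoretic hypothesis is used.

The closest earlier results that we know of concern other problems or more
restricted machines. Bazzi and Mitter \cite{bm} and Santhi and Vardy
\cite{sv} bound the minimum distance of an error-correcting code in terms
of the time and space used by its encoder. Those bounds concern a
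worst-case property of the code, and do not involve the gap to a Shannon
limit. Mazumdar and Pal \cite{mp} study source codes in which each
compressed bit depends on few source letters, a condition that already
fails for an encoder with one bit of memory. Merhav \cite{merhav} treats
sequential finite-state lossy encoders, and Draper and Saad \cite{ds} prove
an $\Omega(\log(1/\epsilon))$ memory bound for online random sampling. To
our knowledge, no polynomial time-memory bound was known for approaching
the rate-distortion function with an encoder that may reread its input.

Our proofs begin with the method of Borodin and Cook \cite{bc}, in which the
computation is cut into stages and the memory contents at each cut are
guessed. That method normally continues by showing that a short stage cannot
produce many correct outputs. Here no output is correct or incorrect by
itself, because the designer chooses what the bits mean. We use instead the
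fact that, given the message of a good code, the source looks like
independent noise around the reproduction; cf.\ \cite{kv}. Such noise hardly
notices a displacement of one standard deviation, whereas a stage that
writes $t$ bits is shown to need about $\sqrt{t}$ bits of memory to
withstand it. The idea of displacing along the gradient of a log-likelihood
is borrowed from the work of Eldan and Lee \cite{el} and Lehec \cite{lehec}
on Talagrand's convolution conjecture \cite{talagrand}, though none of their
results is used. The adaptive case also uses Marton's coupling
\cite{marton} and a Metropolis-Hastings chain \cite{hastings}.

Section~2 describes the model and records what HYB achieves in it
(Theorem~1). The two lower bounds, Theorems~2 and~3, are stated and
discussed in Section~3. Section~4 lists what remains open, and all proofs
are given in the appendix.

\section{Encoders with limited memory}

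\subsection{The setting}

The source string $X=(X_1,\ldots,X_n)$ has independent letters, each with a
known distribution $P$ of full support on a finite alphabet $A$. The
reproduction alphabet $\Ahat$ is finite, the distortion measure
$\rho:A\times\Ahat\to[0,\infty)$ satisfies $\min_y\rho(x,y)=0$ for each $x$,
and $\rho_n(x,y)=\frac1n\sum_i\rho(x_i,y_i)$. We fix a level $D$ with
$0<D<\Dmax=\min_yE[\rho(X_1,y)]$, so that the rate-distortion function
$R(D)$, measured in bits, is positive. We write $\log$ for the logarithm to
base~2 and $\ln$ for the natural logarithm. The letters $c$ and $C$ denote
positive constants that depend only on $(P,\rho,D)$ and may change from line
to line.

A code consists of an encoder, which maps $X$ to a binary message $M$ in a
prefix-free set, and a decoder, which maps $M$ to $Y\in\Ahat^n$. Both may
depend on a shared random variable $\omega$ independent of $X$, such as a
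random codebook or database. The code has {\em redundancy at most
$\epsilon$} if,
$$E|M|\leq n(R(D)+\epsilon)
\qquad\mbox{and}\qquad
E[\rho_n(X,Y)]\leq D+\epsilon,$$
where $|M|$ is the length of $M$. This includes fixed-rate codes as well as
fixed-distortion, variable-rate codes.

\subsection{The encoder model}

An {\em encoder with $S$ bits of working memory} is a branching program with
at most $2^S$ states. It starts in a fixed state, and at every step it
executes one of three instructions:
\begin{itemize}
\item[$(a)$] read the letter at a specified position of $X$, and move to a
state determined by that letter;
\item[$(b)$] append a specified bit to the message, and move to a specified
state;
\item[$(c)$] halt.
\end{itemize}
The instruction is an arbitrary function of the current state, of $\omega$,
and of the number of bits written so far. The program must halt on every
input. Since this function is unrestricted, consulting a read-only database
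of any size costs nothing, and neither does any computation between two
reads. The output is write-only: an encoder that wants to look at its earlier
output must keep it in memory.

The encoder is {\em read-$k$} if, for every input and every $\omega$, each
position is read at most $k$ times. The order of the reads may depend on the
data in any way. The encoder is {\em oblivious} if, for each $\omega$, the
sequence of instruction types and of positions read is the same for all
inputs. In that case we also allow the instruction to depend on the step
number, and we constrain only the total number of reads, $T\leq kn$.

An algorithm on a random-access machine with read-only input and write-only
output is such a program, with $S$ its writable storage in bits, including
its registers. Its number of reads is at most its running time.

\subsection{The HYB algorithm}

The HYB encoder \cite{gk} splits $X$ into sub-blocks of length $\ell$. For
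each one it writes the position of the closest length-$\ell$ window in a
shared random database. We draw the database letters independently from an
optimal reproduction distribution at level $D$. The following statement is
essentially Pilc's bound \cite{pilc}, and is included as a benchmark.

\medskip
\noindent
{\bf Theorem 1. }{\sc [Working Memory of HYB] }
For every $\ell\geq2$ and every $n$ divisible by $\ell$, HYB with a database
of suitable length is an oblivious, read-once encoder with
$S\leq\ell\log|A|+1$ and redundancy at most $C(\log\ell)/\ell$.

\medskip

Thus one read per letter and $O(\epsilon^{-1}\log(1/\epsilon))$ bits of
working memory suffice for redundancy $\epsilon$. The database and the
search through it are exponentially large in $\ell$, but the model does not
charge for them.

\section{The time-memory trade-off}

The next two theorems are our main results. In both, $(P,\rho,D)$ is as in
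Section~2.1, the encoder is as in Section~2.2, and the decoder is arbitrary.

\medskip
\noindent
{\bf Theorem 2. }{\sc [Oblivious Encoders] }
There is a constant $c=c(P,\rho,D)>0$ such that the following holds for all
$n,k,S\geq1$ and $\epsilon\geq1/n$. If a code with redundancy at most
$\epsilon$ has an oblivious encoder with $S$ bits of working memory that
makes at most $kn$ reads, then,
$$k\,S^2\,\log^3(2k)\;\geq\;\frac{c}{\epsilon}.$$

\medskip
\noindent
{\bf Theorem 3. }{\sc [Adaptive Encoders] }
There is a constant $c=c(P,\rho,D)>0$ such that the following holds for all
$n,k,S\geq1$ and $\epsilon\geq1/n$. If a code with redundancy at most
$\epsilon$ has a read-$k$ encoder with $S$ bits of working memory, then,
$$k^3\,S^2\,\log^8(2kS)\;\geq\;\frac{c}{\epsilon}.$$
The conclusion still holds if a set of at most $cn$ positions, chosen
independently of the source string, may be read any number of times.

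\medskip
\noindent
{\bf Remarks. }

1. In either class, $k=\epsilon^{-o(1)}$ implies
$S\geq\epsilon^{-1/2+o(1)}$. Together with Theorem~1, this shows that the
working memory needed at near-linear time is polynomial in $1/\epsilon$,
with an exponent between $1/2$ and $1$. Conversely, $S=\epsilon^{-o(1)}$
implies $k\geq\epsilon^{-1+o(1)}$ for oblivious encoders and
$k\geq\epsilon^{-1/3+o(1)}$ for read-$k$ encoders.

2. With $\ell$ proportional to $\log n$, GVW and HYB use logarithmic working
memory and have redundancy $O(\log\log n/\log n)$. The theorems show that
such slow convergence is not caused by random codebooks. Every oblivious or
read-$k$ encoder with $k$ and $S$ polylogarithmic in $n$ has redundancy at
least $1/{\rm polylog}(n)$. So, within these classes, arithmetic coding has
no lossy counterpart.

3. For codes with redundancy $O((\log n)/n)$, the order attained by optimal
block codes, Theorem~2 gives $TS^2=\Omega(n^2/\log^4n)$ for every oblivious
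encoder.

4. The last sentence of Theorem~3 covers variable-rate encoders that make
$kn$ reads in a fixed order but write at data-dependent times. Indeed, at
most $cn$ positions are then read more than $k/c$ times, so the theorem
applies with $k/c$ in place of $k$.

\medskip

The proofs are organized as follows. The message is cut into pieces of $t$
bits, with $t$ slightly larger than $S^2$. Lemma~1 shows that, given the
message, the source is close in relative entropy to a product distribution
whose factors have full support. This is where $D>0$ is used. Lemma~2 shows
that, once a random set of letters has been revealed, a typical piece biases
many of the remaining letters individually. Lemma~3 shows that, if the source
is displaced against these biases by a fraction of a standard deviation, then
about $\sqrt t$ bits of help are needed to recover the piece.

For an oblivious encoder of very small redundancy, the displaced letters are
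still compatible with the same message. The $S$ bits of the encoder's state
are then enough help, which is a contradiction. An adaptive encoder may react
to the displacement by reading elsewhere, and its loads are bounded only along
a single run. For Theorem~3 we therefore displace a sparse random family of
pieces together, in a way that preserves the product distribution exactly, so
that one run of the encoder serves all of them.

\section{Conclusions and Extensions}

For oblivious and for read-$k$ encoders, time per letter and working memory
cannot both be subpolynomial in the inverse gap to the rate-distortion
function. This holds for every code, and a free database of unlimited size
does not change it.

Three questions remain. First, our bounds do not determine the exponent of
the memory. We suspect that $S=\epsilon^{-1+o(1)}$, as in HYB, is optimal at
near-linear time. Second, Theorem~3 limits the number of reads of each letter,
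and we have not been able to replace this by a limit on the total. The case
not covered is that of an encoder that spends most of its time rereading a
small set of positions that depends on the data. Third, it would be
interesting to know whether free access to its own earlier output allows an
encoder to escape these bounds.

\section*{Appendix}

Entropies and relative entropies $\KL(\cdot\|\cdot)$ are in nats from here
on, and $r=R(D)\ln2$. Total variation distance is
$\TV=\frac12\|\cdot\|_1$, and $\ind_G$ is the indicator of an event $G$.

We use the standard dual form of the rate-distortion function
\cite[Section~9.4]{gallager}\cite[Section~2.5]{berger}. There are
$\lambda\in(0,\infty)$ and an optimal reproduction distribution $Q^*$ such
that, with $1/f(x)=\sum_yQ^*(y)e^{-\lambda\rho(x,y)}$, the channel
$Q^*(y)f(x)e^{-\lambda\rho(x,y)}$ achieves $R(D)$ with distortion $D$ and
output law $Q^*$, and,
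\begin{equation}
r=E[\ln f(X_1)]-\lambda D,
\qquad
z_y:=\sum_xP(x)f(x)e^{-\lambda\rho(x,y)}\leq1\quad\mbox{for all }y\in\Ahat.
\label{eq:dual}
\end{equation}

We also use Pinsker's inequality, the bound $\KL\leq\chi^2$, and Shearer's
inequality in the following form, which is a consequence of the chain rule
and convexity. If $\nu$ is a product measure and each coordinate belongs to
at most $m$ of the sets $B_j$, then the marginals of any $\mu$ satisfy,
\begin{equation}
\sum_j\KL(\mu_{B_j}\|\nu_{B_j})\leq m\,\KL(\mu\|\nu).
\label{eq:shearer}
\end{equation}

\subsection*{Proof of Theorem 1.}

The encoder stores only the part of the current sub-block that it has read,
so it has at most $2|A|^\ell$ states. In bounding the redundancy we may assume
that $\ell$ is large.

For $u>0$ let $Q_u(y|x)$ be proportional to $Q^*(y)e^{-u\rho(x,y)}$. For a
distribution $P'$ on $A$, put
$I(P',u)=\sum_xP'(x)\KL(Q_u(\cdot|x)\|Q^*)$, and let $d(P',u)$ be the mean
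distortion under $P'(x)Q_u(y|x)$. Then $I(P,\lambda)=r$ and $d(P,\lambda)=D$.
The derivative of $I$ in $u$ is $u$ times the mean conditional variance of
$\rho$ given $x$. It is positive at $(P,\lambda)$, since otherwise
$Q_\lambda(\cdot|x)=Q^*$ for all $x$ and $r=0$. Hence, on a neighborhood of
$P$, there is a smooth function $u(P')$ with $u(P)=\lambda$ and
$I(P',u(P'))=r$. Write $d(P')=d(P',u(P'))$.

Suppose a sub-block has type $P'$ in a smaller, closed neighborhood of $P$.
Rounding $Q_{u(P')}$ to a conditional type and applying the usual estimate for
its probability \cite{ck} shows that a single window is within distortion
$d(P')+C/\ell$ of the sub-block with probability at least
$\ell^{-C}e^{-\ell r}$. Take a database made of
$\lceil\ell^{C+1}e^{\ell r}\rceil$ disjoint windows. It contains such a match
except with probability $e^{-\ell}$, and a pointer into it takes
$\ell R(D)+O(\log\ell)$ bits. The type of a sub-block has mean $P$ and
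variance $O(1/\ell)$, and it leaves the neighborhood with exponentially small
probability. A second-order Taylor expansion of $d$ now gives expected
distortion at most $D+O(1/\ell)$.
\qed

\subsection*{Three lemmas.}

Define the backward channel and two positive constants by,
$$V(x|y)=\frac{P(x)f(x)e^{-\lambda\rho(x,y)}}{z_y},
\qquad v=\min_{x,y}V(x|y),\qquad p=\min_xP(x),$$
and let $h=r/4$. Theorems~2 and~3 are trivial when $\epsilon$ exceeds a
constant, so we assume that $\epsilon\leq\min\{1,r/(2\lambda)\}$.

\medskip
\noindent
{\bf Lemma 1. }
If a code has redundancy at most $\epsilon$, then $\omega$ can be fixed so
that the resulting deterministic code satisfies,
$$H(M)\geq hn,\qquad E|M|\leq Cn,\qquad
E\big[\KL\big(P_{X|M}\,\|\,V^n(\cdot|Y)\big)\big]\leq C\epsilon n.$$

\noindent
{\em Proof. }
For fixed $\omega$, the message is a function of $X$, so
$P_{X|M}(X|M)=P^n(X)/P_M(M)$. By (\ref{eq:dual}), the expected relative
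entropy equals,
$$H(M)+\sum_iE\big[\lambda\rho(X_i,Y_i)-\ln f(X_i)+\ln z_{Y_i}\big]
\leq H(M)-nr+\lambda n\big(E[\rho_n(X,Y)]-D\big).$$
Call the right-hand side $g(\omega)$. It is nonnegative, and by Kraft's
inequality its average over $\omega$ is at most $(1+\lambda)\epsilon n$.
Nonnegativity also shows that the average of $H(M)$ over $\omega$ is at least
$nr-\lambda\epsilon n\geq2hn$. Since $H(M)\leq n\ln|A|$ always, we have
$H(M)\geq hn$ with probability at least $h/\ln|A|$. By Markov's inequality,
the other two bounds each fail with probability at most a third of this, if
$C$ is large enough.
\qed

From now on the code is deterministic. We set aside a fixed set $F$ of
positions, with $|F|\ln|A|\leq hn/4$. For Theorem~2, $F$ consists of the
positions read more than $4k(\ln|A|)/h$ times. For Theorem~3, it is the
exceptional set in the statement, possibly empty. Let,
$$\alpha_0=\frac{h}{8k\ln|A|},\qquad L=\ln\frac1{\alpha_0},\qquad
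t=\lceil C_*S^2L^2\rceil,\qquad s=\ln(2^S+1),$$
so that $1\leq L\leq C\log(2k)$ and $s\leq2S$. The large constant $C_*$
depends only on $(P,\rho,D)$. The other constants do not depend on it until
the last lines of each of the two main proofs. If $t>n$, then
$\epsilon\geq1/t$ and both theorems hold, so we assume that $t\leq n$.

\medskip
\noindent
{\bf Stages. }
Stage $j$ starts once $(j-1)t$ bits have been written, and ends when $t$ more
have been written or the encoder halts. Let $W_j$ be its output, $\sigma_j$
its initial state, and $B_j$ the set of positions outside $F$ that it reads.
If the stage never starts, then $\sigma_j$ is an extra symbol $\bot$, and
$W_j$ and $B_j$ are empty. Thus $W_j$ is a function of $M$ with at most
$2^{t+1}$ values, and $\sigma_j$ has at most $e^s$ values. Stage $j$ can be run
from any state on any input; a run that does not terminate is considered to
have no output.

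Choose $N\leq Cn$ so that $\Pr\{|M|>N\}\ln|A|\leq h/4$, and keep only the
first $J=\lceil(N+1)/t\rceil\leq Cn/t$ stages. Their outputs determine $M$
unless $|M|>N$, and they reveal whether this event has occurred. Therefore,
\begin{equation}
\sum_{j\leq J}H(W_j|X_F)\geq H(M)-\frac{hn}4-|F|\ln|A|\geq\frac{hn}2,
\qquad\mbox{while}\qquad \sum_{j\leq J}|B_j|\leq kn.
\label{eq:budget}
\end{equation}

\medskip
\noindent
{\bf Erasures. }
Independently of $X$, draw $\alpha$ with density $1/(L\alpha)$ on
$[\alpha_0,1]$, and put each position outside $F$ into a set $\cE$
independently with probability $\alpha$. Let $U$ consist of $\alpha$, $\cE$ and
the letters of $X$ outside $\cE$. Given $U$, the erased letters $X_\cE$ have
law $P^\cE$. Let $\mu$ be their law given $(M,U)$, and let
$\nu=\prod_{i\in\cE}V(\cdot|Y_i)$. By Lemma~1 and the chain rule,
\begin{equation}
E[\KL(\mu\|\nu)]\leq C\epsilon n.
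\label{eq:close}
\end{equation}
For $i\in\cE$, let $\pi_{ji}$ be the law of $X_i$ given $(U,W_j)$, and put
$\iota_j=-\ln\Pr(W_j|U)$.

\medskip
\noindent
{\bf Lemma 2. }
There are functions $b_{ji}:A\to{\mathbb R}$, for $j\leq J$ and $i\in\cE$,
determined by $(U,W_j)$, each equal either to $\pi_{ji}/P-1$ or to zero, with
the following properties. Let $\beta_j^2=\sum_i\sum_xP(x)b_{ji}(x)^2$. Then
$\beta_j=0$ whenever $\iota_j>2t$, $\beta_j^2\leq4t/p$ always, and,
\begin{equation}
\sum_jE[\beta_j^2]\geq\frac{hn}{8L},
\qquad\qquad
\sum_jE\sum_i\|b_{ji}\|_\infty\leq\frac{4kn}p.
\label{eq:mass}
\end{equation}

\noindent
{\em Proof. }
Let $H_j(\alpha)$ be the conditional entropy of $W_j$ given $U$ at a fixed
value of $\alpha$, so that $H_j(1)=H(W_j|X_F)$. Given $U$, we can guess
$\sigma_j$ and the erased letters uniformly at random and run the stage. This
produces $W_j$ with probability at least $e^{-s}|A|^{-|B_j\cap\cE|}$. As $\cE$
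is independent of $X$, it follows that,
$$\sum_jH_j(\alpha_0)\leq Js+\alpha_0kn\ln|A|\leq hn/4,$$
for $C_*$ large enough. Differentiating with respect to the erasure
probability of each position, as in the area theorem of \cite{akt}, gives,
$$\alpha H_j'(\alpha)=E\Big[\sum_{i\in\cE}\KL(\pi_{ji}\|P)\,\Big|\,\alpha\Big].$$
Averaging over $\alpha$ and using (\ref{eq:budget}),
\begin{equation}
\sum_jE\sum_i\KL(\pi_{ji}\|P)=\frac1L\sum_j\big[H_j(1)-H_j(\alpha_0)\big]
\geq\frac{hn}{4L}.
\label{eq:area}
\end{equation}

Let $a_{ji}=\Pr\{i\in B_j|U,W_j\}$. We take $b_{ji}=\pi_{ji}/P-1$ if
$\iota_j\leq2t$ and $\|\pi_{ji}-P\|_1\leq4a_{ji}$, and $b_{ji}=0$ otherwise.
Then $\|b_{ji}\|_\infty\leq4a_{ji}/p$, which gives the second part of
(\ref{eq:mass}). Next,
$$\KL(\pi_{ji}\|P)\leq\chi^2(\pi_{ji}\|P)\leq\frac1p\|\pi_{ji}-P\|_1^2
\leq\frac2p\KL(\pi_{ji}\|P).$$
Also $\sum_i\KL(\pi_{ji}\|P)\leq\iota_j$, by (\ref{eq:shearer}) and because
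$W_j$ is a function of $X$. Hence $\beta_j^2\leq4t/p$.

It remains to bound the terms of (\ref{eq:area}) that were discarded. Since
$\Pr\{\iota_j>u\}\leq2^{t+1}e^{-u}$, those with $\iota_j>2t$ contribute at
most $C$ for each $j$.

For the others, let $\cT$ be the transcript of stage $j$, consisting of
$\sigma_j$ and the letters read. It determines $W_j$ and $B_j$. A transcript
specifies a state together with a cylinder set of inputs. Given $U$ and that
cylinder alone, the unread erased letters are independent with law $P$.
Conditioning on the state as well changes their law by a relative entropy of
$\ln[\Pr(\mbox{cylinder}|U)/\Pr(\cT|U)]$. The cylinders belonging to any one
state are disjoint, so by Jensen's inequality this has mean at most $s$.

Now let $\pi'_i$ be the law of $X_i$ given $(U,\cT)$, and let
$d_i=E[\ind_{\{i\notin B_j\}}\|\pi'_i-P\|_1\,|\,U,W_j]$. The previous
paragraph, (\ref{eq:shearer}) and Pinsker's inequality give
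$E\sum_id_i^2\leq2s$. Moreover $\|\pi_{ji}-P\|_1\leq2a_{ji}+d_i$, so
$\|\pi_{ji}-P\|_1>4a_{ji}$ implies $\|\pi_{ji}-P\|_1\leq2d_i$. These terms
therefore contribute at most $8s/p$ for each $j$. The total loss is at most
$CJS\leq hn/(8L)$ for $C_*$ large enough, which proves the first part of
(\ref{eq:mass}).
\qed

\medskip
\noindent
{\bf The displacement. }
Define,
$$a=2+\frac1{2p},\qquad
\gamma=\min\Big\{\frac p4,\frac{\sqrt{pv}}{4a}\Big\},\qquad
\Delta=\frac{\gamma}{\sqrt t},\qquad
\theta_{ji}=\Delta\|b_{ji}\|_\infty\leq\frac14.$$
The kernel $K_j$ acts independently on the erased letters. With probability
$\theta_{ji}$ it replaces letter $i$ by a draw from the distribution
$P(x)\,[1-b_{ji}(x)/\|b_{ji}\|_\infty]$, and otherwise it leaves the letter
unchanged. It is determined by $(U,W_j)$, and it maps $P^\cE$ to the product of
the distributions $P\cdot(1-\Delta b_{ji})$.

The kernel moves the $i$th factor of $\nu$ by at most $\theta_{ji}^2/v$ in
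$\chi^2$-divergence, and $\sum_i\|b_{ji}\|_\infty^2\leq\beta_j^2/p$. So
Pinsker's inequality gives,
\begin{equation}
\TV(\nu K_j,\nu)\leq\frac{\gamma\beta_j}{\sqrt{pvt}}\leq\frac{\beta_j}{4a\sqrt t}.
\label{eq:invisible}
\end{equation}
Let $X^{(j)}$ be the string obtained by applying $K_j$ to the erased letters
of $X$.

\medskip
\noindent
{\bf Lemma 3. }
Let $q(w|x)\geq0$ satisfy $\sum_wq(w|x)\leq1$ for each $x\in A^n$, and put
$\phi_j=-\ln q(W_j|X^{(j)})$. Then, for every event $G$, which may depend on
additional randomness,
$$E[\phi_j\ind_G]\;\geq\;\frac{\gamma E[\beta_j^2]}{2\sqrt t}
-a\gamma\,E[\beta_j\ind_{G^c}]-2.$$

\noindent
{\em Proof. }
We drop the index $j$, and write $X^*=X^{(j)}$, $Z=\sum_ib_i(X_i)$ and
$Z^*=\sum_ib_i(X_i^*)$. Fix $U$. For each value $w$, with $b_i$ the functions
belonging to $w$,
$$\Pr\{W=w,\,X^*_\cE=x\,|\,U\}\leq\prod_{i\in\cE}P(x_i)\big(1-\Delta b_i(x_i)\big)
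\leq P^\cE(x)\,e^{-\Delta\sum_ib_i(x_i)}.$$
Summing over $w$ and $x$ gives $E[e^{\Delta Z^*-\phi}]\leq1$. Since
$\max\{y,0\}\leq e^y$, it follows that,
\begin{equation}
\Delta E[Z^*\ind_G]\leq1+E[\phi\ind_G].
\label{eq:flat}
\end{equation}

By the definition of $b_i$ we have $E[Z|U,W]=\beta^2$, and,
$$E|Z^*-Z|\leq2\Delta E\sum_i\|b_i\|_\infty^2\leq\tfrac12E[\beta^2].$$
If $\beta>0$, the law of $X_\cE$ given $(U,W)$ has density at most $e^{2t}$
with respect to $P^\cE$. The $b_i$ have mean zero under $P$, so Hoeffding's
lemma gives,
$$E\big[e^{\sqrt tZ/\beta}\,\big|\,U,W\big]\leq e^{2t+t/(2p)}=e^{at}.$$
Hence $E[\max\{Z-a\beta\sqrt t,0\}\,|\,U,W]\leq\beta/\sqrt t\leq2/\sqrt p$,
and this is also true when $\beta=0$. Combining these estimates,
$$E[Z^*\ind_G]\geq\tfrac12E[\beta^2]-a\sqrt t\,E[\beta\ind_{G^c}]-2/\sqrt p.$$
Substituting in (\ref{eq:flat}) and noting that $2\Delta/\sqrt p\leq1$
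completes the proof.
\qed

\subsection*{Proof of Theorem 2.}

The sets $B_j$ are now fixed, and each position belongs to at most $Ck$ of
them. Write $B=B_j\cap\cE$ and $\kappa_j=\KL(\mu_B\|\nu_B)$. By
(\ref{eq:shearer}) and (\ref{eq:close}),
\begin{equation}
\sum_jE[\kappa_j]\leq Ck\epsilon n.
\label{eq:local}
\end{equation}

Let $G$ be the event that $X^{(j)}_B$ lies in the support of $\mu_B$. Given
$(M,U)$, the kernel $K_j$ is fixed and acts on each letter separately.
Therefore, by (\ref{eq:invisible}),
$$\Pr\{G^c|M,U\}\leq\TV\big((\mu K_j)_B,\mu_B\big)
\leq2\TV(\mu_B,\nu_B)+\TV(\nu K_j,\nu)
\leq\sqrt{2\kappa_j}+\frac{\beta_j}{4a\sqrt t}.$$
On $G$, there is a source string with message $M$ that agrees with $X^{(j)}$
on $B$ and outside $\cE$, and hence at every position read in stage $j$. So
there is a state from which stage $j$, run on $X^{(j)}$, outputs $W_j$. Let
$q(w|x)$ be the probability that stage $j$ outputs $w$ on input $x$, when
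started from a uniformly random state. Then $\phi_j\leq s$ on $G$, and Lemma~3
gives,
$$s+2\;\geq\;\frac{\gamma E[\beta_j^2]}{4\sqrt t}
-a\gamma E\big[\beta_j\sqrt{2\kappa_j}\big]
\;\geq\;\frac{\gamma E[\beta_j^2]}{8\sqrt t}-4a^2\gamma\sqrt t\,E[\kappa_j],$$
where the last step uses $xy\leq x^2/(8\sqrt t)+2\sqrt t\,y^2$.

Summing over $j$, using (\ref{eq:mass}) and (\ref{eq:local}), and dividing by
$n$,
$$\frac{c}{L\sqrt t}\;\leq\;\frac{CS}{t}+C\sqrt t\,k\epsilon.$$
Since $\sqrt t\geq\sqrt{C_*}\,SL$, the first term on the right is at most half
of the left-hand side when $C_*$ is large enough. Therefore
$\epsilon\geq c/(kLt)\geq c/(kS^2L^3)$, as claimed.
\qed

\subsection*{Proof of Theorem 3.}

We first construct a coupling and a family of reversible kernels. Both are
defined conditionally on $(M,U)$.

\medskip
\noindent
{\bf The coupling. }
Following Marton \cite{marton}, generate a pair $(X_\cE,\xi)$ one coordinate at
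a time. At coordinate $i$, use a maximal coupling of
$\mu_i=\mu(\cdot|X_{<i})$ and $\nu_i=V(\cdot|Y_i)$, where $X_{<i}$ denotes the
earlier erased letters. The resulting law $\Pi$ has marginals $\mu$ and $\nu$.

Put $e_i=\|\mu_i-\nu_i\|_1$. Pinsker's inequality and the chain rule give
$E_\Pi\sum_ie_i^2\leq2\KL(\mu\|\nu)$. Given all of $X_\cE$, the probability that
$X_i\neq\xi_i$ is the positive part of $1-\nu_i(X_i)/\mu_i(X_i)$. Given all of
$\xi$ and $X_{<i}$, it is the positive part of $1-\mu_i(\xi_i)/\nu_i(\xi_i)$.
Both quantities are at most $e_i/v$. By Jensen's inequality and
(\ref{eq:close}),
\begin{equation}
E\sum_i\Pi(X_i\neq\xi_i\,|\,X_\cE)^2\leq C\epsilon n,
\qquad
E\sum_i\Pi(X_i\neq\xi_i\,|\,\xi)^2\leq C\epsilon n.
\label{eq:marton}
\end{equation}

\noindent
{\bf The reversible kernels. }
Write $\nu^*=\nu K_j$, and let
$K_j^{\leftarrow}(x',x)=\nu(x)K_j(x,x')/\nu^*(x')$. This too is a product
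kernel. From any starting point, it changes letter $i$ with probability at most
$\theta_{ji}/((1-\theta_{ji})v)\leq2\theta_{ji}/v$.

One step of the kernel $R_j$ from a point $x$ begins with the toss of a fair
coin. On heads, we draw $x'$ from $K_j(x,\cdot)$ and accept the move with
probability $\min\{1,\nu(x')/\nu^*(x')\}$. On tails, we make a move according to
$K_j^{\leftarrow}(x,\cdot)$ with probability $\min\{1,\nu^*(x)/\nu(x)\}$. In all
other cases we stay at $x$.

Under $\nu$, the flow from $x$ to $x'$ on heads and the flow from $x'$ to $x$ on
tails are both equal to
$\frac12\nu(x)K_j(x,x')\min\{1,\nu(x')/\nu^*(x')\}$. So $R_j$ is reversible with
respect to $\nu$. From any point, it changes letter $i$ with probability at most
$2\theta_{ji}/v$. If $x$ has law $\nu$ and the coin shows heads, the probability
of rejection is exactly $\TV(\nu K_j,\nu)$.

\medskip
\noindent
{\bf A common source string. }
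Let $\delta\in(0,1/k]$ be chosen later. Independently of everything else,
include each $j\leq J$ in a set $\cJ$ independently with probability $\delta$.
Draw $\xi^0$ from $\Pi(\cdot|X_\cE)$. For $j=1,\ldots,J$, obtain $\xi^j$ from
$\xi^{j-1}$ by one step of $R_j$ if $j\in\cJ$, and set $\xi^j=\xi^{j-1}$
otherwise. Finally, draw $\tilde X_\cE$ from $\Pi(\cdot|\xi^J)$, and complete it
to a string $\tilde X$ using the letters in $U$.

For each value of $(M,U,\cJ)$, every $\xi^j$ has law $\nu$, and
$(\tilde X_\cE,\xi^J)$ has law $\Pi$. Thus $\tilde X$ is a source string with
message $M$, and $(M,U,\tilde X)$ is independent of $\cJ$. Let $\tilde B_j$ be
the set of positions outside $F$ read by stage $j$ in the run of the encoder on
$\tilde X$. Since this is a single run, each position belongs to at most $k$ of
these sets.

For each $j$ we generate, in advance, the positions and new letters of one
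application of $K_j$. We use these same replacements both to form $X^{(j)}$ from
$X$ and to form the heads proposal from $\xi^{j-1}$. Let $O_j$ be the event that
$j\in\cJ$ and its coin shows heads, and let $G_j$ be the event that the proposal
is accepted. The event $O_j$ has probability $\delta/2$, and it is independent
of $(X,U,\xi^{j-1})$ and of the replacements. Hence Lemma~3 applies conditionally
on $O_j$. Together with (\ref{eq:invisible}) it gives, for any $q$,
\begin{equation}
E[\phi_j\ind_{G_j}\,|\,O_j]\;\geq\;\frac{\gamma E[\beta_j^2]}{4\sqrt t}-2.
\label{eq:lower}
\end{equation}

\noindent
{\bf Recovering the pieces. }
Let $N_j$ be the number of positions $i\in\tilde B_j\cap\cE$ at which at least
one of the following occurs:
$$(i)\;X_i\neq\xi^0_i;\qquad
(ii)\;\tilde X_i\neq\xi^J_i;\qquad
(iii)\;\xi^l_i\neq\xi^{l-1}_i\mbox{ for some }l\neq j.$$
Suppose $O_j\cap G_j$ occurs and none of these holds at an erased position $i$.
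Then $X_i=\xi^{j-1}_i$, and therefore $X^{(j)}_i=\xi^j_i=\tilde X_i$. So
$X^{(j)}$ differs from $\tilde X$ in at most $N_j$ of the positions that stage
$j$ reads on $\tilde X$.

Define $q(w|x)$ to be the probability that the following experiment outputs $w$.
Independently replace each letter of $x$ outside $F$ by a uniform letter with
probability $\zeta=1/(2kt)$, and run stage $j$ on the result from a uniformly
random state. On $O_j\cap G_j$, with $x=X^{(j)}$, the experiment reproduces
stage $j$ of the run on $\tilde X$ with probability at least
$e^{-s}(1-\zeta)^{|\tilde B_j|}(\zeta/|A|)^{N_j}$. Thus, on this event,
$$\phi_j\leq s+\frac{|\tilde B_j|}{kt}+\Lambda N_j,
\qquad\mbox{where }\Lambda=\ln(2|A|kt).$$
We substitute this in (\ref{eq:lower}) and sum over $j$. Using
(\ref{eq:mass}) and $E\sum_{j\in\cJ}|\tilde B_j|\leq\delta kn$, we obtain,
\begin{equation}
\frac{cn}{L\sqrt t}\;\leq\;\frac{CnS}t+\frac{2\Lambda}\delta\,E\sum_{j\in\cJ}N_j.
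\label{eq:main}
\end{equation}

\noindent
{\bf Counting the discrepancies. }
Let $m_i$ be the number of $j\in\cJ$ with $i\in\tilde B_j$. Given $\tilde X$, it
is binomial with at most $k$ trials and success probability $\delta$, so
$E[m_i^2]\leq2\delta k$.

Given $(M,U,\xi^0)$, the string $X$ is independent of $(\cJ,\tilde X)$. By the
Cauchy-Schwarz inequality and (\ref{eq:marton}), discrepancies of type $(i)$
therefore contribute at most,
$$E\sum_im_i\,\Pi(X_i\neq\xi_i\,|\,\xi=\xi^0)\leq Cn\sqrt{\delta k\epsilon},$$
to $E\sum_{j\in\cJ}N_j$. Given $(M,U,\cJ,\tilde X)$, the point $\xi^J$ has law
$\Pi(\cdot|\tilde X_\cE)$, so the same bound holds for type $(ii)$.

For type $(iii)$, condition again on $(M,U,\cJ,\tilde X)$. By reversibility, the
sequence $\xi^J,\xi^{J-1},\ldots,\xi^0$ is a Markov chain that uses the same
kernels in the opposite order. Hence a step $l\in\cJ$ changes letter $i$ with
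conditional probability at most $2\theta_{li}/v$. Two distinct indices $j$ and
$l$ both belong to $\cJ$ with probability $\delta^2$, independently of
$(M,U,\tilde X)$. So the contribution of type $(iii)$ is at most,
$$\frac{2\delta^2}v\,E\sum_j\sum_{i\in\tilde B_j\cap\cE}\sum_l\theta_{li}
\;\leq\;\frac{2\delta^2k}v\,E\sum_{l,i}\theta_{li}
\;\leq\;\frac{C\delta^2k^2n}{\sqrt t},$$
where the last step uses (\ref{eq:mass}).

Substituting these three bounds in (\ref{eq:main}) and dividing by $n$,
$$\frac c{L\sqrt t}\;\leq\;\frac{CS}t+\frac{C\Lambda\delta k^2}{\sqrt t}
+C\Lambda\sqrt{\frac{k\epsilon}\delta}.$$
Take $C_*$ large, and $\delta=c'/(k^2L\Lambda)$ with $c'$ a small constant. Then
each of the first two terms on the right is at most a third of the left-hand
side. Consequently,
$$\epsilon\;\geq\;\frac{c\,\delta}{kL^2\Lambda^2t}
\;\geq\;\frac{c}{k^3S^2L^5\Lambda^3}.$$
Both $L$ and $\Lambda$ are at most $C\log(2kS)$, and the theorem follows.
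\qed

\begin{thebibliography}{99}
\small

\bibitem{akt}
A.~Ashikhmin, G.~Kramer and S.~ten Brink.
Extrinsic information transfer functions: Model and erasure channel properties.
{\em IEEE Trans. Inform. Theory}, 50, 2004.

\bibitem{bm}
L.M.J.~Bazzi and S.K.~Mitter.
Encoding complexity versus minimum distance.
{\em IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem{berger}
T.~Berger.
{\em Rate Distortion Theory}.
Prentice-Hall, 1971.

\bibitem{bc}
A.~Borodin and S.~Cook.
A time-space tradeoff for sorting on a general sequential model of computation.
{\em SIAM J. Comput.}, 11, 1982.

\bibitem{ck}
I.~Csisz\'ar and J.~K\"orner.
{\em Information Theory: Coding Theorems for Discrete Memoryless Systems}.
Academic Press, 1981.

\bibitem{ds}
T.L.~Draper and F.A.~Saad.
Space-entropy lower bounds for random sampling.
arXiv:2607.14503, 2026.

\bibitem{el}
R.~Eldan and J.R.~Lee.
Regularization under diffusion and anticoncentration of the information content.
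{\em Duke Math. J.}, 167, 2018.

\bibitem{fan}
Y.~Fan.
Exact redundancy under average and almost-sure distortion constraints.
arXiv:2611.19729, 2026.

\bibitem{gallager}
R.G.~Gallager.
{\em Information Theory and Reliable Communication}.
Wiley, 1968.

\bibitem{gk}
C.~Gioran and I.~Kontoyiannis.
Lossy compression in near-linear time via efficient random codebooks and databases.
arXiv preprint, April 2009.

\bibitem{gvw}
A.~Gupta, S.~Verd\'u and T.~Weissman.
Rate-distortion in near-linear time.
In {\em Proc. IEEE Int. Symp. Inform. Theory}, 2008.

\bibitem{hastings}
W.K.~Hastings.
Monte Carlo sampling methods using Markov chains and their applications.
{\em Biometrika}, 57, 1970.

\bibitem{ku}
S.B.~Korada and R.L.~Urbanke.
Polar codes are optimal for lossy source coding.
{\em IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem{kv}
V.~Kostina and S.~Verd\'u.
The output distribution of good lossy source codes.
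In {\em Proc. Information Theory and Applications Workshop}, 2015.

\bibitem{lehec}
J.~Lehec.
Regularization in $L_1$ for the Ornstein-Uhlenbeck semigroup.
{\em Ann. Fac. Sci. Toulouse Math.}, 25, 2016.

\bibitem{marton}
K.~Marton.
A measure concentration inequality for contracting Markov chains.
{\em Geom. Funct. Anal.}, 6, 1996.

\bibitem{mp}
A.~Mazumdar and S.~Pal.
Semisupervised clustering, AND-queries and locally encodable source coding.
In {\em Advances in Neural Information Processing Systems}, 2017.

\bibitem{merhav}
N.~Merhav.
Lossy compression of individual sequences revisited: Fundamental limits of
finite-state encoders.
arXiv:2401.01779, 2024.

\bibitem{pilc}
R.J.~Pilc.
The transmission distortion of a source as a function of the encoding block length.
{\em Bell System Tech. J.}, 47, 1968.

\bibitem{rissanen}
J.~Rissanen.
Generalized Kraft inequality and arithmetic coding.
{\em IBM J. Res. Develop.}, 20, 1976.

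\bibitem{sv}
N.~Santhi and A.~Vardy.
Minimum distance of codes and their branching program complexity.
In {\em Proc. IEEE Int. Symp. Inform. Theory}, 2006.

\bibitem{talagrand}
M.~Talagrand.
A conjecture on convolution operators, and a non-Dunford-Pettis operator on $L^1$.
{\em Israel J. Math.}, 68, 1989.

\bibitem{zyw}
Z.~Zhang, E.-H.~Yang and V.K.~Wei.
The redundancy of source coding with a fidelity criterion -- Part one: Known statistics.
{\em IEEE Trans. Inform. Theory}, 43, 1997.

\end{thebibliography}

\end{document}
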